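# Polylogarithmically many trajectories per knot suffice for stable PDDSparse discretisations of elliptic Dirichlet problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

PDDSparse computes the interfacial values of an elliptic boundary value problem from a sparse matrix $\tilde G(\omega)$, each of whose $N$ rows is a Monte Carlo average over $m$ trajectories. Standard perturbation theory guarantees solvability only when $m$ grows as a power of $N$. We consider Dirichlet problems with variable Lipschitz coefficients on Lipschitz domains in dimension $D\ge2$, with exactly sampled trajectories and a fixed number of knots per interface. Suppose that the interpolation reproduces affine functions, and that the noise-free scheme is stable, both in the von Neumann sense and in a weighted maximum norm with a polylogarithmic constant. We prove that $m=(\log N)^{O(1)}$ then suffices. With high probability $\tilde G(\omega)$ is invertible, and both the relative error of its inverse and the maximum statistical error are at most $(\log N)^{O(1)}/\sqrt m$. No sign condition on the matrix is needed.

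We verify stability for multilinear interpolation in every dimension, and for a quadratically exact interpolation in the plane with enough knots per interface. The second scheme is shown to converge to $C^3$ solutions. For the first, with no zeroth-order term, a small multiple of $\log N$ trajectories makes $\tilde G(\omega)$ singular with high probability.

**Keywords:** Probabilistic domain decomposition, Feynman-Kac formula, Monte Carlo error, scalability, Neumann series, random environment.

**MSC classifications:** 65N55, 65N75, 65C05, 65N12, 60K37

## 1 Introduction

Probabilistic domain decomposition [1] trades communication between processors for independent Monte Carlo simulations. In the PDDSparse algorithm of Bernal, Morón-Vidal and Acebrón [4], trajectories start at knots on the interfaces and stop on leaving a small patch of subdomains. Their averaged scores are the entries of a sparse system $\tilde G(\omega)\vec u(\omega)=\vec b(\omega)$. As the subdomain size $H$ shrinks, the trajectories get shorter and more processors can be employed. This is a gain only if the number $m$ of trajectories per knot need not grow too fast.

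Bernal and Morón-Vidal [3] raised the questions of solvability and stability of this system. Under a heuristic about the interpolation, they showed that the mean matrix $G$ is an M-matrix, and bounded $\|G^{-1}\|_\infty$. The passage to $\tilde G(\omega)$, which is the matrix actually solved, rests there on the assumption that the noise is small enough.

Taken at face value, that assumption is expensive. The norm of $G^{-1}$ is at least of order $H^{-2}$, and the noise is of order $m^{-1/2}$. The usual condition $\|G^{-1}\|\,\|\tilde G-G\|<1$ therefore asks for $H^{-4}$ trajectories per knot, which in the plane is $N^2$. The finer theory of plug-in estimation for Markov chains by Li, Wei, Chi and Chen [11] starts at a sample size per state of the order of the horizon. Its counterpart here is $H^{-2}$, which would cancel the gain from shorter trajectories.

We show that a power of $\log(1/H)$ is enough. The setting is that of weak scalability: the problem and the number of knots per interface are fixed, and $H\to0$. The boundary conditions are Dirichlet, the coefficients are Lipschitz, the trajectories are sampled exactly, and the interpolation reproduces affine functions. Theorem 2 transfers the stability of the noise-free scheme to the random one, whatever the signs of its entries. Theorem 12 proves that stability for two explicit schemes, with no heuristic. For one of them, Theorem 14 shows that a logarithm cannot be avoided.

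The closest earlier results concern random walks in random environment. If the interpolation weights are nonnegative, $I-\tilde G(\omega)$ is the transition matrix of such a walk. Weak disorder was analysed by Bricmont and Kupiainen [7], Sznitman and Zeitouni [13], Bolthausen and Zeitouni [6], Baur and Bolthausen [2], and Fehrman [9]. Those papers treat a fixed small disorder on all scales, which we do not attempt. They need $D\ge3$, true transition probabilities, and a stationary law with an exact symmetry. The symmetry matters, because centred noise can generate a systematic drift [5]. For PDDSparse, the main case is the critical dimension $D=2$, accurate interpolation has negative weights, and variable coefficients destroy both stationarity and symmetry.

From [7] we borrow the idea of following the effective drift scale by scale, and from [2, 6] that of shrinking the scale near the boundary. Our induction on the degree in the noise is akin to the flow equation method [8]. The new step is the treatment of broken symmetry. We regard the mean drift as a polynomial in the moments of the rows, and magnify their asymmetry by a large complex factor. The magnified moments belong to a complex random matrix, to which the induction still applies. Schwarz's lemma then shows that the original drift is small.

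Section 2 fixes the setting and Section 3 states the main result. Section 4 bounds the powers of a randomly perturbed periodic matrix, and Section 5 deduces the main result from that bound. Section 6 treats the explicit schemes, and Section 7 lists what remains open.

## 2 The PDDSparse algorithm

### 2.1 The problem and its trajectories

Let $\Omega\subset\mathbb R^D$, $D\ge2$, be a bounded Lipschitz domain, and consider

$$\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_ju+\mathbf b\cdot\nabla u+cu+f=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{1}$$

The coefficients $a,\mathbf b,c$ are bounded and Lipschitz on $\mathbb R^D$, the matrix $a$ is symmetric and uniformly positive definite, and $c\le0$. The data $f,g$ are bounded Borel functions.

We take the subdomain side $H$ as the unit of length, so that the domain becomes $\Omega_H=\Omega/H$. A trajectory $X_t$ is a diffusion with covariance $a(Hx)$ and drift $H\mathbf b(Hx)$. Its Feynman-Kac functionals are

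$$Y_t=\exp\Big(H^2\int_0^tc(HX_s)\,ds\Big),\qquad Z_t=H^2\int_0^tf(HX_s)Y_s\,ds .$$

### 2.2 Discretisation

The subdomains are the unit cubes of $\mathbb Z^D$. For a fixed integer $p\ge2$, the set of *knots* $\mathbb K$ consists of the points of $p^{-1}\mathbb Z^D$ with at least one integer coordinate. The *patch* $\Pi(x)$ is the union of the closed cubes containing the knot $x$. Let $\mathcal S$ be the group of maps $\gamma x=\pm x+k$, with $k\in\mathbb Z^D$.

Interpolation on $\partial\Pi(x)$ is given by Lipschitz *cardinal functions* $\phi_{xy}$, $y\in\mathbb K$, which do not depend on $H$ and may change sign. They vanish unless $0<|y-x|\le R$, for a fixed $R\ge2\sqrt D$, and satisfy

$$\sum_y\phi_{xy}(z)=1,\qquad\sum_y\phi_{xy}(z)\,y=z,\qquad\phi_{\gamma x,\gamma y}(\gamma z)=\phi_{xy}(z)\quad(\gamma\in\mathcal S).\tag{2}$$

The radial basis functions of [3, 4], on symmetrically elongated stencils, meet these conditions once a linear polynomial is appended to them.

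The unknowns sit on $\mathbb K_H=\mathbb K\cap\Omega_H$, so that $N$ is of order $H^{-D}$. A knot of $\mathbb K_H$ is *floating* if its distance to $\partial\Omega_H$ exceeds $R$, and is a *perimeter* knot otherwise. We put

$$\delta(x)=1+\operatorname{dist}(x,\partial\Omega_H)\le C/H,\qquad\ell=\log(1/H).$$

**Conventions.** $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbb B(x,r)$ is a closed ball. The positive constants $C,c_0$ may change from line to line. They and $H_0$ depend on $\Omega,a,\mathbf b,c$ and the scheme, but not on $H$ or $m$. Throughout, $H\le H_0$. We write $X\lesssim Y$ if $X\le\ell^kY$ for an exponent $k$ depending only on $D$.

### 2.3 The linear system

From each knot $x\in\mathbb K_H$ we run $m$ trajectories up to their exit time $\tau$ from $\Pi(x)\cap\Omega_H$. All trajectories are independent. One started at a floating knot scores $Y_\tau\phi_{xy}(X_\tau)$ in column $y$, and $Z_\tau$ on the right-hand side.

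At perimeter knots we allow any scoring rule with two properties. The column scores are bounded by $C$ and vanish unless $0<|y-x|\le R$. The right-hand side score is bounded by $C(1+\tau)(\|f\|+\|g\|)$.

Let $\tilde B$ and $\vec b(\omega)$ be the averaged scores, and let $B$ and $\vec b$ be their expectations. The random and the noise-free systems are

$$\tilde G\,\vec u(\omega)=\vec b(\omega),\quad\tilde G=I-\tilde B,\qquad\qquad G\vec u=\vec b,\quad G=I-B .$$

(Knots carrying Dirichlet values have been eliminated, so our $G$ corresponds to $G^*$ in [3].)

On floating rows, let $\tilde B^\circ$ and $B^\circ$ be the matrices obtained by dropping the factor $Y_\tau$. Their rows sum to one, by (2). The time $\tau$ has a uniformly bounded exponential moment, and $0\le1-Y_\tau\le CH^2\tau$. Hence

$$\|B-B^\circ\|\le CH^2,\qquad\|\delta^2\vec b\|\le C(\|f\|+\|g\|).\tag{3}$$

By Bernstein's inequality and a union bound, with probability at least $1-H^{11}$,

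$$\begin{gathered}\|\tilde B-B\|\lesssim m^{-1/2},\qquad\|(\tilde B-\tilde B^\circ)-(B-B^\circ)\|\lesssim H^2m^{-1/2},\\ \|\delta^2(\vec b(\omega)-\vec b)\|\lesssim m^{-1/2}(\|f\|+\|g\|).\end{gathered}\tag{4}$$

## 3 Main result

For $a_0\in a(\overline\Omega)$, the *frozen matrix* on $\mathbb K$ is $B_0(x,y)=\mathbb E^{a_0}_x\phi_{xy}(X_\tau)$. Here $X$ is a driftless Brownian motion with covariance $a_0$, stopped on $\partial\Pi(x)$. By (2), $B_0$ is $\mathcal S$-invariant and fixes affine functions. Its *symbol* $\hat B_0(\xi)$ is the finite matrix by which $v\mapsto e^{-i\xi\cdot x}B_0(e^{i\xi\cdot x}v)$ acts on $\mathbb Z^D$-periodic functions on $\mathbb K$.

**Definition 1** *The noise-free scheme is stable with constant $K\ge1$ if the following two conditions hold.*

**(S1)** *For every $a_0$, the number $1$ is an algebraically simple eigenvalue of $\hat B_0(0)$, and the other eigenvalues lie in the open unit disc. The spectral radius of $\hat B_0(\xi)$ is at most $1-c_0|\xi|^2$ on $[-\pi,\pi]^D$.*

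**(S2)** *$G$ is invertible, and $\|G^{-1}v\|\le K\|\delta^2v\|$ for all $v$.*

Condition (S1) is a von Neumann condition on one cell, and does not involve $H$. In (S2), $K$ may depend on $H$. For the schemes of Section 6 it is $O(\ell)$.

**Theorem 2** *There is an exponent $A=A(D)$ with the following property. In the setting of Section 2, let the scheme be stable with constant $K$, and let $H\le H_0$. Suppose that*

$$\varepsilon:=\ell^A/\sqrt m\le1/K .$$

*Then, with probability at least $1-H^{10}$, the matrix $\tilde G$ is invertible and*

i) *$\|(\tilde G^{-1}-G^{-1})v\|\le K^2\varepsilon\,\|\delta^2v\|$ for all $v$;*

ii) *$\|\tilde G^{-1}-G^{-1}\|\le K^2\varepsilon\,\|G^{-1}\|$;*

iii) *$\|\vec u(\omega)-\vec u\|\le K^2\varepsilon\,(\|f\|+\|g\|)$.*

**Remark 1** *In the original units a trajectory lasts $O(H^2)$ on average. In the plane, the expected total simulated time is thus $O(m)$. If $K$ is polylogarithmic, a statistical error $\epsilon$ at all the knots costs $\epsilon^{-2}\ell^{O(1)}$. Up to logarithms, this is the cost of one ordinary Feynman-Kac estimate at a single point.*

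## 4 Analysis of the Neumann series

In this section and the next one, (S1) is assumed. We set

$$\rho_t=\ell^4\sqrt t,\qquad d_*=\lceil100\,\ell\rceil,\qquad q=d_*^2 .$$

### 4.1 Frozen coefficients

Two preparatory lemmas are needed. The first compares exit laws.

**Lemma 3** *Let $\mathbb E'$ refer to the diffusion in $\Pi=\Pi(x)$ whose coefficients $(a',\mathbf b')$ are either those of Section 2.1 or frozen ones. For every Lipschitz function $\phi$ on $\partial\Pi$,*

$$|\mathbb E'_x\phi(X_\tau)-\mathbb E^{a_0}_x\phi(X_\tau)|\le C\operatorname{Lip}(\phi)\,\sup_\Pi\big(|a'-a_0|+|\mathbf b'|\big).$$

*Proof.* Let $\operatorname{Lip}(\phi)=1$, let $h(z)=\mathbb E_z^{a_0}\phi(X_\tau)$, and let $s(z)=\operatorname{dist}(z,\partial\Pi)$. Comparison with a slab gives $\mathbb E^{a_0}_z|X_\tau-z|^2\le C\,\mathbb E_z^{a_0}\tau\le Cs$. Thus $h$ is continuous up to the boundary, and its oscillation on $\mathbb B(z,s/2)$ is at most $C\sqrt s$. Interior derivative estimates [10] yield $|\nabla h|+|\nabla^2h|\le Cs^{-3/2}$.

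By Itô's formula for $h$, it remains to bound $\mathbb E'_x\int_0^\tau s(X_t)^{-3/2}dt$. Let $s_F$ be the distance to the hyperplane of a face $F$ of the box $\Pi$. Since $|\mathbf b'|\le CH$, the generator maps $\sqrt{s_F}$ to a function below $-c_0s_F^{-3/2}$. Therefore $\mathbb E'_x\int_0^\tau s_F^{-3/2}dt\le C$, and we sum over the faces. □

In particular, $B_0$ is continuous in $a_0$. For floating knots $x$ and $\gamma x$, freezing at each of them and using the invariance of frozen trajectories gives

$$|\mathbb E_{\gamma x}\phi(\gamma^{-1}X_\tau)-\mathbb E_x\phi(X_\tau)|\le CH(1+|\gamma x-x|)\operatorname{Lip}(\phi).\tag{5}$$

At floating knots we also have

$$\sum_yB(x,y)=1+O(H^2),\qquad\sum_yB(x,y)(y-x)=O(H).\tag{6}$$

The second lemma follows the classical Fourier analysis of difference schemes [14].

**Lemma 4** *Uniformly in $a_0$ and $1\le t\le H^{-2}$, the following hold.*

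i) *$|B_0^t(x,y)|\le Ct^{-D/2}e^{-|x-y|/\sqrt t}$. In particular, $\|B_0^t\|\le C$.*

ii) *$B_0^t(x,y)=F_{t,y}(x)+E_t(x,y)$, with $\|E_t\|\lesssim1/t$. The function $F_{t,y}\in C^2(\mathbb R^D)$ is supported in $\mathbb B(y,2\rho_t)$, and $|\nabla^kF_{t,y}|\le Ct^{-(D+k)/2}$ for $k\le2$.*

iii) *If $v$ is periodic and odd, then $\|B_0^tv\|\le Ce^{-c_0t}\|v\|$.*

*Proof.* By (S1) and compactness, in a fixed complex neighbourhood of $\xi=0$ we have

$$\hat B_0(\xi)^t=\lambda(\xi)^t\mathcal P_\xi+O(e^{-c_0t}),$$

with an analytic eigenvalue $\lambda$ and an analytic rank-one projection $\mathcal P_\xi$. Since $B_0$ fixes affine functions, $(\hat B_0(\xi)-I)\mathbf 1=O(|\xi|^2)$. Applying $I-\mathcal P_\xi$ and $\mathcal P_\xi$ to this relation gives $\mathcal P_\xi\mathbf 1=\mathbf 1+O(|\xi|^2)$ and $\lambda=1+O(|\xi|^2)$.

It follows that $|\lambda(\xi+i\eta)|\le1-c_0|\xi|^2+C|\eta|^2$ for small real $\xi,\eta$. Away from $\xi=0$, the spectral radius stays uniformly below one for small $\eta$. So $\|\hat B_0(\xi+i\eta)^t\|\le Ce^{-c_0t|\xi|^2}$ if $|\eta|\le t^{-1/2}$ and $t$ is large. For bounded $t$ this is trivial. Fourier inversion reads

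$$e^{\eta\cdot(x-y)}B_0^t(x,y)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}e^{i\xi\cdot(x-y)}\,\hat B_0(\xi+i\eta)^t(x,y)\,d\xi,$$

where the indices of the symbol are taken modulo $\mathbb Z^D$. Choosing $\eta$ along $x-y$ proves i).

For ii), take $\eta=0$ and write $\mathcal P_\xi(x,y)=(\mathcal P_\xi\mathbf 1)(x)\,l_\xi(y)$. For a small fixed $r_0$, the entry $B_0^t(x,y)$ equals

$$(2\pi)^{-D}\int_{|\xi|\le r_0}e^{i\xi\cdot(x-y)}\lambda(\xi)^t\,l_\xi(y)\,d\xi$$

up to $O(t^{-D/2-1})$. This is a smooth function of $x\in\mathbb R^D$ with the stated derivative bounds. Multiply it by a smooth cutoff equal to one on $\mathbb B(y,\rho_t)$ and supported in $\mathbb B(y,2\rho_t)$. Using i) outside the smaller ball gives the bound on $E_t$.

In iii), $B_0^tv$ converges exponentially to a constant. That constant is odd, and hence zero. □

### 4.2 Slowly varying random perturbations

Let $J$ bound the number of knots in a ball of radius $R$. For a random matrix $M$ on $\mathbb K$, put

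$$[M]_k=\sup_x\sum_y\|M(x,y)\|_{L^k}.$$

This equals $\|M\|$ if $M$ is deterministic. By Hölder's inequality, $[MM']_{q/(d+e)}\le[M]_{q/d}[M']_{q/e}$.

**Definition 5** *Let $\sigma>0$ and $r\ge1$. The class $\mathcal W(\sigma,r)$ consists of the complex random matrices $W$ on $\mathbb K$ with the following properties. The rows are independent and sum to zero. The entries vanish for $|y-x|>R$, and $\|W(x,y)\|_{L^q}\le4J^2\sigma$. Finally, for $1\le n\le d_*$ and $y_1,\dots,y_n\ne x$, the moments $\mu(x;\mathbf y)=\mathbb E\prod_{i=1}^nW(x,y_i)$ obey*

$$|\mu(x;\mathbf y)|\le\sigma^n,\qquad|\mu(\gamma x;\gamma\mathbf y)-\mu(x;\mathbf y)|\le\sigma^n\,\frac{1+|\gamma x-x|}{r}\quad(\gamma\in\mathcal S).\tag{7}$$

No complex conjugates appear in $\mu$. For that reason these moments are subject to no positivity constraint.

**Lemma 6** *Let $\mu(x;\mathbf y)$ be complex numbers, symmetric in $y_1,\dots,y_n\in\mathbb K\cap\mathbb B(x,R)\setminus\{x\}$, which satisfy (7). Then they are the moments of some $W\in\mathcal W(\sigma,r)$.*

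*Proof.* Fix $x$, and label its moments by multi-indices $\alpha$. Put $W(x,y)=4J\sigma e^{i\vartheta_y}$ off the diagonal, where the angles have the following density with respect to the uniform law:

$$1+2\operatorname{Re}\sum_{0<|\alpha|\le d_*}\mu_\alpha\,(4J\sigma)^{-|\alpha|}e^{-i\alpha\cdot\vartheta}.$$

The sum has modulus at most $\sum_{n\ge1}4^{-n}=1/3$, so the density is positive. By orthogonality, the moments are $\mu_\alpha$. Choose the diagonal entry to make the row sum vanish, and take the rows independent. □

Expand $(B_0+W)^t=\sum_d\Delta_t^d$, where $\Delta_t^d$ is the sum of the *words*

$$B_0^{t_0}WB_0^{t_1}\cdots WB_0^{t_d},\qquad t_0+\dots+t_d=t-d .$$

The $(x,y)$ entry of a word is a sum over *paths*. A path consists of $x$, the summation indices between these $2d+1$ factors, and $y$.

**Lemma 7** *Let $W$ have range $R$ and $[W]_q\le C$. Let $1\le d\le d_*$ and $t\le H^{-2}$. In any sum of distinct words of $\Delta_t^d$, the paths that leave $\mathbb B(x,\rho_t)$ contribute at most $H^{100}$ in the norm $[\cdot]_{q/d}$.*

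*Proof.* Such a path jumps at least $(\rho_t-dR)/(d+1)\ge c_0\ell^3\sqrt t$ across one of the powers of $B_0$. There are at most $t^d$ words. By Lemma 4 i), the contribution is at most $(Ct)^de^{-c_0\ell^3}\le e^{C\ell^2-c_0\ell^3}$. □

### 4.3 Bounding every order of the expansion

**Theorem 8** *There is $\Lambda\lesssim1$ such that, for every frozen matrix $B_0$ and every $W\in\mathcal W(\sigma,r)$,*

$$[\Delta_t^d]_{q/d}\le(\Lambda\sigma)^d\qquad\text{for }1\le d\le d_*,\quad1\le t\le\min(r^2,H^{-2}).$$

*Proof.* By homogeneity, let $\sigma=1$. Call a time *dyadic* if it is a power of two not exceeding $\min(r^2,H^{-2})$. Let $M_d$ be the supremum of $1+[\Delta_t^d]_{q/d}$ over all $r$, all $W\in\mathcal W(1,r)$ and all dyadic $t$. It is finite, by counting words. All implicit constants below are independent of $d$.

**Step 1: separating the scales.** Squaring $(B_0+W)^s$ gives

$$\Delta_{2s}^d=B_0^s\Delta_s^d+\Delta_s^dB_0^s+Q_{2s}^d,\qquad Q_{2s}^d=\sum_{e=1}^{d-1}\Delta_s^e\Delta_s^{d-e}.$$

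Put $Q_1^1=W$, and $Q_1^d=0$ for $d\ge2$. Iterating, for dyadic $t$,

$$\Delta_t^d=\sum_{s\le t\text{ dyadic}}\ \sum_{i=0}^{t/s-1}B_0^{is}\,Q_s^d\,B_0^{t-(i+1)s}.\tag{8}$$

Fix $d$ and $s$, and write $\rho=\rho_s$. Delete from row $x$ of $Q_s^d$ the paths that leave $\mathbb B(x,\rho)$, and adjust the diagonal so that the row sum is again zero. Call the result $Q$. By Lemma 7, $[Q-Q_s^d]_{q/d}\le2H^{100}$. Row $x$ of $Q$ is supported in $\mathbb B(x,\rho)$, and is a homogeneous polynomial of degree $d$ in the rows of $W$ in that ball. The construction commutes with $\mathcal S$.

Let $\eta=\eta_d$ be the supremum of $1+[Q]_{q/d}$ over all $r$, $W$ and $s$. Then

$$\eta_1\le C,\qquad\eta_d\le3\sum_{e=1}^{d-1}M_eM_{d-e}\quad(d\ge2).\tag{9}$$

We shall prove that $M_d\lesssim\eta_d$. The *drift* of $Q$ is

$$\beta(x)=\sum_yQ(x,y)(y-x),$$

and $\|\beta(x)\|_{L^{q/d}}\le\rho\eta$.

**Step 2: the mean drift.** Let $n_0=\lceil\ell^2\rceil$, so that $Rn_0\le\rho$. We claim that

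$$\|B_0^{n_0}\mathbb E\beta\|\lesssim\eta\,(s/r+H^{50}).\tag{10}$$

Fix a knot $x_0$. By independence of the rows, $(B_0^{n_0}\mathbb E\beta)(x_0)=\Phi(\mu)$ is a polynomial in the moments of the rows in $\mathbb B(x_0,2\rho)$.

For each knot $x$, exactly two maps $\gamma\in\mathcal S$ send $x$ into $x_0+[0,1)^D$. Let $\mu^0(x;\mathbf y)$ be the average of $\mu(\gamma x;\gamma\mathbf y)$ over these two. Then $\mu^0$ is $\mathcal S$-invariant, and (7) gives

$$|\mu^0|\le1,\qquad|(\mu-\mu^0)(x;\mathbf y)|\le C(1+|x-x_0|)/r .$$

Take a $1/\rho$-Lipschitz cutoff $0\le\chi\le1$, equal to one on $\mathbb B(x_0,2\rho)$ and to zero outside $\mathbb B(x_0,3\rho)$. For $\theta\in\mathbb C$, set

$$\mu^\theta=\mu^0+\theta\,\chi(x)\,(\mu-\mu^0),\qquad\varphi(\theta)=\Phi(\mu^\theta).$$

Thus $\varphi$ is a polynomial, and $\varphi(1)=\Phi(\mu)$.

The family $\chi\,(\mu-\mu^0)$ is bounded by $C\rho/r$. By the product rule, it changes under $\gamma$ by at most $C(1+|\gamma x-x|)/r$. So there is a constant $C_1$ such that, for

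$$|\theta|\le\Theta:=\frac{r}{C_1\rho\,d_*},$$

the family $\mu^\theta$ satisfies (7) with $(\sigma,r)$ replaced by $(1+1/d_*,\rho)$. By Lemma 6, it is the family of moments of a matrix in $(1+1/d_*)\,\mathcal W(1,\rho)$. As $s\le\rho^2$, the definition of $\eta$ applies to that class. Since $(1+1/d_*)^d\le3$, we obtain

$$|\varphi(\theta)|\le C\rho\eta\qquad\text{for }|\theta|\le\Theta .$$

At $\theta=0$ the moments are $\mathcal S$-invariant, so the mean drift is periodic and odd. Lemma 4 iii) gives $|\varphi(0)|\le Ce^{-c_0n_0}\rho\eta\le H^{50}\eta$. If $\Theta\ge1$, Schwarz's lemma gives $|\varphi(1)-\varphi(0)|\le C\rho\eta/\Theta$. If $\Theta<1$, then directly $|\varphi(1)|\le C\rho\eta\le C\rho\eta/\Theta$. Since $\rho/\Theta\lesssim s/r$, this proves (10).

**Step 3: one term of (8).** Let $t_1=is$ and $t_2=t-(i+1)s$. Suppose that $t_1\ge n_0$ and $t_2>0$, so that both are at least $s$. We claim that

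$$[B_0^{t_1}QB_0^{t_2}]_{q/d}\lesssim\frac{\eta\,s}{\min(t_1,t_2)}.\tag{11}$$

Split $B_0^{t_2}$ as in Lemma 4 ii), and write $F_y=F_{t_2,y}$. The part $E_{t_2}$ contributes $\lesssim\eta/t_2$. As the rows of $Q$ sum to zero, Taylor's formula gives

$$(QF_y)(z)=\beta(z)\cdot\nabla F_y(z)+O\Big(\rho^2t_2^{-D/2-1}\sum_{z'}|Q(z,z')|\Big).$$

The remainder vanishes unless $|z-y|\le3\rho_{t_2}$, so it contributes $\lesssim\eta s/t_2$. In the main term we treat the mean and the fluctuation of $\beta$ separately.

For the mean, factor $B_0^{t_1}=B_0^{t_1-n_0}B_0^{n_0}$. Since $B_0^{n_0}$ has range at most $\rho$,

$$B_0^{n_0}(\mathbb E\beta\cdot\nabla F_y)(z)=(B_0^{n_0}\mathbb E\beta)(z)\cdot\nabla F_y(z)+O(\eta\rho^2t_2^{-D/2-1}).$$

Again the remainder vanishes unless $|z-y|\le3\rho_{t_2}$. Sum over $y$, and use (10) together with $\sqrt{t_2}\le\min(r,H^{-1})$. The contribution is

$$\lesssim\eta\,(s/r+H^{50})\,t_2^{-1/2}+\eta s/t_2\lesssim\eta s/t_2 .$$

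For the fluctuation, fix $x$ and put $h_y(z)=B_0^{t_1}(x,z)\nabla F_y(z)$. We use the Marcinkiewicz-Zygmund inequality: for independent centred $\zeta_j$ and $k\ge2$,

$$\Big\|\sum_j\zeta_j\Big\|_{L^k}\le C\sqrt k\,\Big(\sum_j\|\zeta_j\|_{L^k}^2\Big)^{1/2}.$$

Tile space with cubes of side $3\rho$, coloured periodically with $2^D$ colours. The restrictions of $\beta$ to the cubes of one colour are independent. With the Cauchy-Schwarz inequality inside each cube, we get

$$\Big\|\sum_zh_y(z)\cdot(\beta-\mathbb E\beta)(z)\Big\|_{L^{q/d}}\lesssim\eta\,\rho^{1+D/2}\,|h_y|_2,$$

where $|\cdot|_2$ is the Euclidean norm in $z$. By Lemma 4, $\sum_y|h_y|_2^2\lesssim t_1^{-D/2}t_2^{-D/2-1}$. The knots $y\in\mathbb B(x,3\rho_t)$ number $\lesssim t^{D/2}$, and the others add at most $e^{-c_0\ell^4}$ to $\sum_y|h_y|_2$. Since $t\le3\max(t_1,t_2)$,

$$\sum_y|h_y|_2\lesssim\Big(\frac t{t_1t_2}\Big)^{D/4}t_2^{-1/2}\lesssim\min(t_1,t_2)^{-D/4}\,t_2^{-1/2}.$$

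The fluctuation therefore contributes

$$\lesssim\eta\,\Big(\frac s{t_2}\Big)^{1/2}\Big(\frac s{\min(t_1,t_2)}\Big)^{D/4}.$$

Because $D\ge2$, this proves (11).

**Step 4: summation.** For each $s$, Step 3 leaves out at most $n_0+1$ values of $i$, each of which contributes at most $C\eta$. The bounds (11) form harmonic sums in $i$, and there are $O(\ell)$ scales $s$. Replacing $Q_s^d$ by $Q$ throughout (8) costs at most $CtH^{100}$. Hence $M_d\lesssim\eta_d$.

By (9), there is $\Lambda_0\lesssim1$ with $M_1\le\Lambda_0$ and $M_d\le\Lambda_0\sum_eM_eM_{d-e}$. Comparison with the Catalan numbers gives $M_d\le(4\Lambda_0^2)^d$.

A general $t$ is a sum of $O(\ell)$ dyadic times. Multiplying the corresponding expansions writes $\Delta_t^d$ as a sum of at most $(C\ell)^d$ products. Each has at most $d$ factors of the kind just bounded, separated by powers of $B_0$. The theorem follows with $\Lambda=C\ell\Lambda_0^2$. □

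## 5 Analysis of $\tilde G$

### 5.1 Local powers

Let $A_1=A_1(D)$ be large, and put $r(x)=\delta(x)/\ell^{A_1}$. Consider a knot $x_0\in\mathbb K_H$ with $r=r(x_0)\ge\ell^6$. All the knots in $\mathbb B(x_0,2r)$ are floating. Freeze $B_0$ at $a(Hx_0)$. Take a $1/r$-Lipschitz cutoff $0\le\chi\le1$, equal to one on $\mathbb B(x_0,r)$ and to zero outside $\mathbb B(x_0,2r)$. For $z\in\mathbb C$, define matrices on all of $\mathbb K$ by

$$W_z=\chi\,\big(B^\circ-B_0+z(\tilde B^\circ-B^\circ)\big),\qquad P_z=B_0+W_z,\qquad\mathcal D_t=P_0^t-P_1^t,$$

where $\chi$ multiplies the rows. On the rows in $\mathbb B(x_0,r)$ we have $P_0=B^\circ$ and $P_1=\tilde B^\circ$.

**Lemma 9** *Let $m\ge\ell^{2A_1}$. With probability at least $1-H^{11}$, for all such $x_0$, all $1\le t\le r^2$, and all knots with $|x-x'|\le R$,*

$$\|\mathcal D_t\|\lesssim\frac1{\sqrt m},\qquad\sum_y|\mathcal D_t(x,y)-\mathcal D_t(x',y)|\lesssim\frac1{\sqrt{mt}},\qquad\sum_{|y-x|>\rho_t}|\mathcal D_t(x,y)|\le\frac{H^{50}}{\sqrt m}.$$

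*Proof.* We bound $P_z^t$ on the disc $|z|\le z_*:=\sqrt m/\ell^{A_1}$.

*Moments.* By Lemma 3 and (5), on the support of $\chi$ the entries of $B^\circ-B_0$ are at most $CHr$. They change under $\gamma$ by at most $CH(1+|\gamma x-x|)$.

The entries of $V=\tilde B^\circ-B^\circ$ have $L^q$ norm at most $C\sqrt{q/m}$. Expand a moment of order $n\le d_*$ of a row of $V$ over $n$-tuples of trajectories. Only the tuples in which no trajectory appears exactly once contribute, and there are at most $n^nm^{n/2}$ of them. Each gives $m^{-n}$ times a product of centred moments of a single trajectory. So the moment is at most $(Cn/\sqrt m)^n$. Applying (5) to products of cardinal functions, it changes under $\gamma$ by at most $(Cn/\sqrt m)^nH(1+|\gamma x-x|)$.

Since $H\le1/r$, the product rule now shows that $W_z\in\mathcal W(\sigma,r)$ with

$$\sigma=C(Hr+qz_*/\sqrt m)\le C\ell^{2-A_1}.$$

*A good event.* The matrix $\Delta_t^d$ built from $W_z$ is a polynomial of degree at most $d$ in $z$. By Theorem 8 and Cauchy's formula for its coefficients,

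$$\Big\|\sup_{|z|\le z_*}\sum_y|\Delta_t^d(x,y)|\Big\|_{L^{d_*}}\le(d+1)(\Lambda\sigma)^d .$$

Let $\kappa=2e^D\Lambda\sigma$. By Markov's inequality, the supremum exceeds $\kappa^d$ with probability at most $e^{-Dd_*}\le H^{100D}$. Only the rows within $2r+Rt$ of $x_0$ are nonzero, so there are at most $H^{-5D}$ choices of $(x_0,x,t,d)$. With the stated probability, then, $\|\Delta_t^d\|\le\kappa^d$ for all $x_0,t,z$ and $1\le d\le d_*$. We work on this event, and take $A_1$ so large that $\kappa\le1/2$. In particular $\|W_z\|=\|\Delta^1_1\|\le\kappa$.

*Full powers.* Splitting each word at its $(d_*+1)$-th factor $W_z$ from the right gives

$$P_z^t=B_0^t+\sum_{d=1}^{d_*}\Delta_t^d+\sum_{s<t}P_z^{t-1-s}\,W_z\,\Delta_s^{d_*}.$$

Since $t\kappa^{d_*}\le H^{67}$, induction on $t$ yields the first two of the following bounds:

$$\|P_z^t\|\le C,\qquad\|P_z^t-B_0^t\|\le3\kappa,\qquad\sum_{|y-x|>\rho_t}|P_z^t(x,y)|\le H^{60}.\tag{12}$$

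The third follows from Lemma 4 i) and Lemma 7, applied to the realised $W_z$.

*Differences of rows.* Write $|\cdot|_1$ for the sum of the moduli of a row vector. Let $\nu$ be the difference of the unit row vectors at $x$ and $x'$, and let $n_t=\sqrt t\,|\nu P_z^t|_1$. For dyadic $t$, telescoping gives

$$\nu P_z^t=\nu P_zB_0^{t-1}+\sum_{s<t\text{ dyadic}}\nu_sB_0^{t-2s},\qquad\nu_s=\nu P_z^s(P_z^s-B_0^s).$$

The vector $\nu P_z$ has zero sum, and bounded norm and support. The vector $\nu_s$ has zero sum and $|\nu_s|_1\le3\kappa n_s/\sqrt s$. By (12), its mass outside $\mathbb B(x,3\rho_s)$ is at most $CH^{60}$. By Lemma 4 ii), for $k\ge1$,

$$|B_0^k(x'',\cdot)-B_0^k(x,\cdot)|_1\lesssim(1+|x''-x|)/\sqrt k .$$

Consequently $|\nu P_zB_0^{t-1}|_1\lesssim t^{-1/2}$ and $|\nu_sB_0^{t-2s}|_1\lesssim\kappa n_s/\sqrt t+H^{60}$. (For $s=t/2$ no smoothing is needed.) Thus

$$n_t\le\ell^{A_2}\Big(1+\kappa\sum_{s<t\text{ dyadic}}n_s\Big),$$

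where $A_2$ does not depend on $A_1$. Fix $A_1$ so that $\kappa\le\ell^{-A_2-2}$. By induction, $n_t\le2\ell^{A_2}$. Factoring out the largest dyadic power extends this to

$$|\nu P_z^t|_1\lesssim t^{-1/2}\qquad(1\le t\le r^2).\tag{13}$$

Finally, apply Schwarz's lemma on $|z|\le z_*$ to $P_z^t-P_0^t$. Using (13) and the first and third bounds of (12), we gain a factor $2/z_*$ at $z=1$ in each of them. □

### 5.2 Gluing the local estimates

**Lemma 10** *Suppose that (4) and the bounds of Lemma 9 hold. Let $w$ be a vector on $\mathbb K_H$, let $v=\tilde Gw$, and suppose that $\|w\|+\|\delta^2v\|\le1$. Then there is $w'$ with*

$$\|w'-w\|\lesssim m^{-1/2},\qquad\|\delta^2(Gw'-v)\|\lesssim m^{-1/2}.$$

*Proof.* The function $r(x)$ has a small Lipschitz constant. Whitney's construction [12, Ch. VI] therefore provides a smooth partition of unity $\{\psi_j\}_{j\ge0}$ on $\Omega_H$ with the following properties:

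- $\psi_0$ vanishes where $r(x)\ge2\ell^6$.
- For $j\ge1$, $\psi_j$ is supported in $\mathbb B(x_j,r_j/4)$, where $x_j$ is a knot and $r_j=r(x_j)\ge\ell^6$.
- $|\nabla^k\psi_j|\le Cr_j^{-k}$ for $j\ge1$ and $k\le2$, and the balls $\mathbb B(x_j,r_j)$ have bounded overlap.

Fix $j\ge1$, and use the matrices of Section 5.1 with $x_0=x_j$. Let $t=\lfloor r_j^2/\ell^{10}\rfloor$. Then $\rho_{2t}\le r_j/4$, and $1/t\lesssim\delta^{-2}$ on $\mathbb B(x_j,r_j)$. Extend $w$ by zero, and put $v_j=(I-P_1)w$. This vector is bounded by $C$. On $\mathbb B(x_j,r_j)$ it equals $v+(\tilde B-\tilde B^\circ)w$, which is $\lesssim1/t$ in modulus. Define the corrector

$$e_j=\frac1t\sum_{s=t}^{2t-1}\Big(\mathcal D_sw+\sum_{k<s}\mathcal D_kv_j\Big).$$

Since $P_1^sw+\sum_{k<s}P_1^kv_j=w$, we have

$$w+e_j=\frac1t\sum_{s=t}^{2t-1}\Big(P_0^sw+\sum_{k<s}P_0^kv_j\Big).$$

Apply $I-P_0$, and use $(P_1^t-P_1^{2t})w=\sum_{s=t}^{2t-1}P_1^sv_j$. This gives

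$$(I-P_0)(w+e_j)-v_j=\frac1t(\mathcal D_t-\mathcal D_{2t})w-\frac1t\sum_{s=t}^{2t-1}\mathcal D_sv_j.\tag{14}$$

On $\mathbb B(x_j,r_j)$, the residual $G(w+e_j)-v$ equals (14) plus

$$\big[(\tilde B-\tilde B^\circ)-(B-B^\circ)\big]w-(B-B^\circ)e_j .$$

Now use (3), (4) and Lemma 9, whose third bound controls the values of $v_j$ outside $\mathbb B(x_j,r_j)$. For knots $x,y\in\mathbb B(x_j,r_j/2)$ with $|x-y|\le R$, we obtain

$$|e_j(x)|+\delta(x)\,|e_j(y)-e_j(x)|+\delta(x)^2\,|(G(w+e_j)-v)(x)|\lesssim m^{-1/2}.\tag{15}$$

Set $e_0=0$ and $w'=w+\sum_j\psi_je_j$. Then

$$(Gw'-v)(x)=\sum_{j\ge0}\psi_j(x)\,(G(w+e_j)-v)(x)-\sum_{j\ge1}\sum_yB(x,y)\,(\psi_j(y)-\psi_j(x))\,e_j(y).$$

In the first sum, the terms with $j\ge1$ are controlled by (15). For $j=0$, the residual $(\tilde B-B)w$ is $\lesssim m^{-1/2}$, and $\delta\lesssim1$ on the support of $\psi_0$.

In the second sum, write $e_j(y)=e_j(x)+(e_j(y)-e_j(x))$. The increment contributes $\lesssim m^{-1/2}\delta^{-2}$, by (15). By (6) and Taylor's formula, the coefficient of $e_j(x)$ is at most $C(H/r_j+r_j^{-2})\lesssim\delta^{-2}$. □

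### 5.3 Proof of Theorem 2

Take $A\ge A_1$, so that $m\ge\ell^{2A_1}$. With probability at least $1-2H^{11}$, Lemma 10 applies. Since

$$w-G^{-1}v=(w-w')+G^{-1}(Gw'-v),$$

condition (S2) gives $\varepsilon'\lesssim m^{-1/2}$ such that, for every $w$,

$$\|w-G^{-1}\tilde Gw\|\le K\varepsilon'\,(\|w\|+\|\delta^2\tilde Gw\|).\tag{16}$$

Enlarge $A$ so that $\varepsilon'\le\varepsilon/\ell$. Then $K\varepsilon'\le1/2$, and (16) shows that $\tilde Gw=0$ forces $w=0$. So $\tilde G$ is invertible. Taking $w=\tilde G^{-1}v$ in (16) gives first $\|\tilde G^{-1}v\|\le3K\|\delta^2v\|$, and then

$$\|(\tilde G^{-1}-G^{-1})v\|\le4K^2\varepsilon'\,\|\delta^2v\|.$$

This proves i), and also that $\|\tilde G^{-1}-G^{-1}\|\le CK^2\varepsilon'H^{-2}$.

Let $\psi(x)=\Psi(Hx)$ for a fixed nonzero $\Psi\in C_c^\infty(\Omega)$. By (6), $\|G\psi\|\le CH^2$. Hence $\|G^{-1}\|\ge c_0H^{-2}$, and ii) follows.

Finally,

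$$\vec u(\omega)-\vec u=(\tilde G^{-1}-G^{-1})\vec b+\tilde G^{-1}(\vec b(\omega)-\vec b).$$

So iii) follows from (3) and (4), after enlarging $A$ once more. □

## 6 Two stable schemes

### 6.1 Definition and stability

**Linear scheme** ($D\ge2$, $p\ge2$). Use piecewise multilinear interpolation in the knots of $\partial\Pi(x)$. A trajectory from a perimeter knot which stops on $\partial\Omega_H$ scores only $Z_\tau+Y_\tau g(HX_\tau)$, on the right-hand side. Any other trajectory scores as a floating one. In that case, knots outside $\Omega_H$ are given the value of $g$ at a nearest boundary point, and moved to the right-hand side.

**Quadratic scheme** ($D=2$, $p$ a multiple of 8). Perimeter knots are treated as above. For floating knots, parametrise each cell edge of the patch boundary by $z\in[0,1]$. Let $I_1$ be piecewise linear interpolation, and let $z^-\le z\le z^+$ be consecutive knots. Put

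$$I_2w(z)=I_1w(z)-\tfrac12(z-z^-)(z^+-z)\,\overline{w''},$$

where $\overline{w''}$ is the average of $64\,[w(y+\frac18)-2w(y)+w(y-\frac18)]$ over the knots $y\in[\frac38,\frac58]$. This interpolation is exact for quadratics and satisfies (2). Some of its cardinal functions change sign.

The next lemma proves, for these schemes, the sign pattern that [3] derives from its heuristic.

**Lemma 11** *Consider the linear scheme, or the quadratic scheme with $p\ge p_0$, where $p_0$ depends only on the ellipticity bounds. Then $B_0(x,y)\ge c_0$ for all knots $y\in\partial\Pi(x)$, and $B_0(x,y)=0$ otherwise.*

*Proof.* The exit law has full support, so each hat function has positive mean. Compactness in $a_0$ settles the linear scheme.

In the quadratic scheme, a cardinal function differs from its hat function only if $y$ lies in the central half of a cell edge. Each knot has weight $O(1/p)$ in $\overline{w''}$, so the difference is $O(p^{-3})$.

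Consider the exit density at a point at distance at least $1/8$ from the cell corners. It is a positive $a_0$-harmonic function of the starting point, and is bounded below at the centre of the patch. A knot is either that centre, or lies on the middle segment of a $2\times1$ patch at distance at least $1/p$ from its ends. Harnack's inequality and Hopf's barrier [10] bound the density below by $c_1/p$, where $c_1$ depends only on ellipticity. So the hat function has mean at least $c_1p^{-2}$, which exceeds the correction for large $p$. □

**Theorem 12** *For the schemes of Lemma 11 and $H\le H_0$, $G$ is a nonsingular M-matrix, and the scheme is stable with $K=C\ell$.*

*Proof.* The connectivity argument is like that of [3, Theorem 4]. Call a knot a *mid knot* if it is interior to a face of a cube. In the graph of $B_0$, mid knots on different faces of one cube are joined in both directions. Every knot leads to a mid knot, and is reached from one. So the graph is strongly connected, and has cycles of lengths two and three.

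The Perron-Frobenius theorem gives the first part of (S1). Moreover, there is $n$ such that $B_0^n(x,y)\ge c_0$ whenever $|x-y|\le1$. Combining the entries $y=x$ and $y=x+\mathbf e_k$, we find

$$\|\hat B_0(\xi)^n\|\le1-c_0\big(2-|1+e^{i\xi_k}|\big)\qquad(1\le k\le D),$$

which gives the second part.

For (S2) we use exit times, as in [3, Theorem 10]. Let $\bar B$ agree with $B$ on floating rows. On perimeter rows, let $\bar B(x,y)$ be the mean of the hat function of $y\in\mathbb K$ at the exit from the whole patch. By Lemmas 3 and 11, $\bar B(x,y)\ge c_0$ for $y\in\partial\Pi(x)$. Also, $\bar B$ is substochastic, satisfies (6), and $0\le B\le\bar B$ on $\mathbb K_H$. Run the Markov chain $\bar B$ until it dies or leaves $\Omega_H$.

We claim that, from any knot $x$ with $\delta(x)\le s\le C/H$, the chain leaves $\Omega_H$ within $Cs^2$ steps with probability at least $c_0$. Since $\Omega$ is Lipschitz, there is a ball $\mathbb B(z,c_1s)$ outside $\Omega_H$ with $|z-x|\le2s$. Let $h(y)=\exp(-\lambda|y-z|^2/s^2)$. The second moments of a step are uniformly positive definite, and $Hs\le C$. By (6) and Taylor's formula, at the knots of $\Omega_H\cap\mathbb B(z,3s)$,

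$$(\bar B-I)h\ge s^{-2}h\,\big(c_0\lambda^2-C\lambda-C-C_\lambda/s\big).$$

Choose first $\lambda$ and then $s_0$, so that the right-hand side is at least $c_0s^{-2}$ for $s\ge s_0$.

Stop the chain also on leaving $\mathbb B(z,3s)$. By optional stopping, the mean duration is at most $Cs^2$, and the chain ends outside $\Omega_H$ with probability at least $e^{-4\lambda}-e^{-9\lambda}$. Markov's inequality proves the claim for $s\ge s_0$. For smaller $s$, apply the case $s=s_0$.

By the claim and the Markov property, the expected number of visits to $\{\delta\le s\}$ is at most $Cs^2$, from any starting knot. Summing over the $O(\ell)$ dyadic values of $s$ gives

$$\Big\|\sum_{t\ge0}B^t\delta^{-2}\Big\|\le C\ell .$$

As $B\ge0$, both assertions follow. □

**Corollary 13** *For the schemes of Lemma 11, let $H\le H_0$ and $m\ge\ell^{2A+3}$. Then the conclusions of Theorem 2 hold with $K^2\varepsilon$ replaced by $\ell^{A+3}/\sqrt m$. If the scheme is the quadratic one and (1) has a solution $u\in C^3(\overline\Omega)$, then on the same event*

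$$\max_{x\in\mathbb K_H}|\vec u(\omega)(x)-u(Hx)|\le C\ell H\,\|u\|_{C^3}+\frac{\ell^{A+3}}{\sqrt m}\,(\|f\|+\|g\|).$$

*Proof.* The first statement holds because $K\le\ell^{3/2}$. Let $u_H(x)=u(Hx)$. At a floating knot, the Feynman-Kac formula on the patch gives

$$(Gu_H-\vec b)(x)=\mathbb E_x\big[Y_\tau\,(u_H-I_2u_H)(X_\tau)\big]=O(H^3\|u\|_{C^3}).$$

At a perimeter knot the same expression is $O(H\|u\|_{C^1})$, since every interpolated value is a value of $u_H$ at bounded distance. Hence $\|\delta^2(Gu_H-\vec b)\|\le CH\|u\|_{C^3}$, and (S2) bounds $\|u_H-\vec u\|$. □

### 6.2 A logarithm is necessary

**Theorem 14** *For the linear scheme with $c\equiv0$ and $H\le H_0$,*

$$\mathbb P\big[\tilde G\text{ is invertible}\big]\le\exp(-c_0Ne^{-Cm}).$$

*In particular, if $m$ is at most a small enough multiple of $\log N$, then $\tilde G$ is singular with probability tending to one as $H\to0$.*

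*Proof.* Let $Q$ be a cube all of whose knots are floating. For a knot $x\in\partial Q$, any face of $Q$ not containing $x$ lies on $\partial\Pi(x)$. By Lemmas 3 and 11, applied to a mid knot of that face, a trajectory from $x$ ends there with probability at least $c_0$. Thus, with probability at least $e^{-Cm}$, all the trajectories from all the knots of $\partial Q$ end on $\partial Q$.

On this event, the rows of $\tilde B$ indexed by $\partial Q$ are supported on $\partial Q$ and sum to one. So $\tilde G$ is block triangular with a singular diagonal block. There are at least $c_0N$ disjoint cubes of this kind, and their events are independent. □

## 7 Conclusions

In the setting of Section 2, a PDDSparse scheme that is stable with a polylogarithmic constant needs only polylogarithmically many trajectories per knot. The noise is then amplified by a polylogarithmic factor, although $\|G^{-1}\|$ grows at least as $H^{-2}$. For the linear scheme with $c\equiv0$, the sample size needed for solvability lies between $c_0\log N$ and $(\log N)^{O(1)}$.

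The results are asymptotic, and the exponent $A$ has not been optimised. The constants depend on the number of knots per interface. Reflecting boundary conditions and the bias of time-stepping are not covered. For radial basis functions with an appended linear polynomial, Theorem 2 reduces the effect of noise to the deterministic conditions (S1) and (S2), which we have not verified for that interpolation.

## References

[1] J. A. Acebrón, M. P. Busico, P. Lanucara and R. Spigler. Domain decomposition solution of elliptic boundary-value problems via Monte Carlo and quasi-Monte Carlo methods. *SIAM J. Sci. Comput.* 27 (2005).

[2] E. Baur and E. Bolthausen. Exit laws from large balls of (an)isotropic random walks in random environment. *Ann. Probab.* 43 (2015), 2859–2948.

[3] F. Bernal and J. Morón-Vidal. Analysis and preconditioning of a probabilistic domain decomposition algorithm for elliptic boundary value problems. arXiv preprint, December 2023.

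[4] F. Bernal, J. Morón-Vidal and J. A. Acebrón. A hybrid probabilistic domain decomposition algorithm suited for very large-scale elliptic PDEs. *Comput. Math. Appl.* 146 (2023), 294–308.

[5] E. Bolthausen, A.-S. Sznitman and O. Zeitouni. Cut points and diffusive random walks in random environment. *Ann. Inst. H. Poincaré Probab. Statist.* 39 (2003).

[6] E. Bolthausen and O. Zeitouni. Multiscale analysis of exit distributions for random walks in random environments. *Probab. Theory Related Fields* 138 (2007), 581–645.

[7] J. Bricmont and A. Kupiainen. Random walks in asymmetric random environments. *Comm. Math. Phys.* 142 (1991).

[8] P. Duch. Flow equation approach to singular stochastic PDEs. arXiv:2109.11380.

[9] B. J. Fehrman. Exit laws of isotropic diffusions in random environment from large domains. arXiv:1601.06317.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

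[11] G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[13] A.-S. Sznitman and O. Zeitouni. An invariance principle for isotropic diffusions in random environment. *Invent. Math.* 164 (2006).

[14] V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations* 1 (1965).
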